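\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem{alg}{Algorithm}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Sini}{\Sigma_{\mathrm{ini}}}
\newcommand{\Sfin}{\Sigma_{\mathrm{fin}}}

\title{A Short Convergence Analysis for Mutual Information Optimal Density
Control and Schr\"odinger Bridges with Reference Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study alternating optimization of the policy and the prior in mutual
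information (MI) optimal density control of a discrete-time linear system.
Enami and Kashima proved that the iterates have a cluster point and that every
cluster point is admissible, optimal in the prior, and, when the prior is
nondegenerate, optimal in the policy. The difficulty is that covariance
matrices may become singular in the limit. We give a short proof of this
result, including the existence and uniqueness of the updates. One matrix
inequality bounds the feedback gain, the policy covariance, and the prior
covariance in terms of the objective value. The sublevel sets of the problem
are therefore compact, and singular limits need no separate analysis. The
argument also covers the generalized Schr\"odinger bridge problem with
reference refinement, without a preliminary reduction to Markov processes.
\end{abstract}

\section{Introduction}\label{sec:intro}

In density control, a feedback law is designed so that the state has prescribed
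distributions at the initial and terminal times. For linear systems and
Gaussian distributions, this task is closely tied to the Schr\"odinger bridge
problem \cite{CGP,IK}.

Mutual information (MI) regularization penalizes the Kullback--Leibler (KL)
divergence of the policy from an open-loop prior that is itself optimized. For
linear systems without a terminal constraint, alternating optimization of the
two was studied in \cite{EK25a,EK25b}. On the Schr\"odinger bridge side, the
analogous procedure is reference refinement. Its objective values converge to
the infimum for suitable convex families of reference processes \cite{SBB}, in
line with the classical theory of \cite{CT}.

Enami and Kashima \cite{EK} combined MI regularization with Gaussian density
constraints, a setting in which the reference family is not convex. Their main
result describes the cluster points of alternating optimization
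\cite[Theorems 1 and 2]{EK} and carries over to a generalized Schr\"odinger
bridge problem \cite[Theorem 3]{EK}. Their proof, which is the only one we know
of, has three stages. First, the policy update is reduced to a log-determinant
program, whose solution is shown to exist and to be unique. Second, a limit of
the second moments is extracted, and a limiting policy is recovered by
induction on time. Each induction step uses eigenvalue estimates and a kernel
argument to show that the next limiting state covariance is invertible. Third,
the bridge problem is reduced to Markov processes and then to the control
problem.

\paragraph*{Contributions}
This paper gives a simpler proof of these three theorems.
\begin{enumerate}
\item We show that an admissible policy $\N(K_kx,V_k)$ and prior $\N(0,R_k)$
with objective value at most $c$ satisfy
\[
R_k+K_k\Gamma_kK_k^\top\preceq e^{2c+1}V_k,\qquad V_k\preceq 2cI,
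\]
where $\Gamma_k$ is the state covariance of the \emph{uncontrolled} system.
Hence the sublevel sets are compact. This one fact gives both the existence of
the policy update and the existence and admissibility of cluster points. It
replaces the log-determinant program and the induction on limiting
covariances.
\item We compare policies with all trajectory laws that satisfy a linear
recursion for the second moments. These laws form a convex set, so uniqueness
of the policy update follows from strict convexity of the KL divergence. The
set also contains the non-Markov competitors in the bridge problem, so no
separate Markov reduction is needed.
\end{enumerate}
The proof uses only textbook properties of the KL divergence, and no result of
\cite{EK}. At no extra cost, it allows degenerate initial priors, weakens the
assumption that the system matrices are invertible, and shows that the joint
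problem has an optimal solution.

Several ingredients are borrowed. The problems and the algorithms are those of
\cite{EK}. Replacing a law by a Gaussian one with the same second moments is
a standard device; see \cite{CGP}, \cite[Section VI]{TEM}, and
\cite[Proposition 1]{EK}. Combining descent with compactness is the usual way
to analyze alternating minimization; see, for example, \cite{GB}. Once
compactness is available, our proof of coordinate-wise optimality follows the
outline of \cite[Theorem 2]{EK}, with lower semicontinuity in place of
Pinsker's inequality and joint continuity.

\paragraph*{Organization}
Section \ref{sec:form} states the control problem and rewrites it in terms of
trajectory laws. Section \ref{sec:alt} contains the main inequality, the two
updates, and the convergence theorems. Sections \ref{sec:sbform} and
\ref{sec:sbalt} treat the bridge problem, and Section \ref{sec:concl}
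concludes.

\paragraph*{Notation}
Unless stated otherwise, $k$ ranges over
$\llbracket 0,T-1\rrbracket:=\{0,\ldots,T-1\}$, also in sums. We write
$\preceq$ for the Loewner order, and $|A|$, $\im(A)$, $A^\dagger$ for the
determinant, image, and Moore--Penrose inverse of $A$. We put
$\|x\|_A^2:=x^\top Ax$. Gaussian distributions $\N(\mu,\Sigma)$ may be
degenerate. Convergence of distributions means weak convergence. A point is
\emph{feasible} if it meets the constraints, and \emph{admissible} if its
objective value is finite as well.

For distributions $p,q$ on a Euclidean space, $\KL[p\|q]$ equals
$\E_p[\log(dp/dq)]$ if $p\ll q$, and $\infty$ otherwise. We use the following
facts \cite[Section 1.4 and Appendix C]{DE}.
\begin{enumerate}
\item[(D1)] $\KL[p\|q]\ge0$, with equality only for $p=q$. The divergence is
jointly lower semicontinuous in $(p,q)$, and strictly convex in $p$ on the set
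where it is finite.
\item[(D2)] (Chain rule.) If $p(da,db)=p_1(da)p_2(db|a)$ and
$q(da,db)=q_1(da)q_2(db|a)$, then, in $[0,\infty]$,
\[
\KL[p\|q]=\KL[p_1\|q_1]+\E_{p_1}\big[\KL[p_2(\cdot|a)\|q_2(\cdot|a)]\big].
\]
\item[(D3)] (Donsker--Varadhan inequality.) If $f$ is $p$-integrable and $e^f$
is $q$-integrable, then
\[
\E_p[f]\le\KL[p\|q]+\log\E_q[e^f].
\]
This is Jensen's inequality for $f-\log(dp/dq)$ under $p$.
\end{enumerate}

\section{Formulation of the Density Control Problem}\label{sec:form}

A \emph{policy} $\pi=\{\pi_k\}$ is a sequence of stochastic kernels from
$\mathbb{R}^n$ to $\mathbb{R}^m$. A \emph{prior} $\rho=\{\rho_k\}$ is a
sequence of distributions $\rho_k=\N(0,R_k)$ on $\mathbb{R}^m$ with
$R_k\succeq0$. Let $\mathcal{R}$ be the set of priors, and $\mathcal{R}_+$ the
subset on which every $R_k\succ0$. Fix $T\ge1$,
$A_k\in\mathbb{R}^{n\times n}$, $B_k\in\mathbb{R}^{n\times m}$,
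$W_k\succeq0$, and $\Sini,\Sfin\succ0$. A policy drives the system
\begin{equation}\label{eq:system}
x_{k+1}=A_kx_k+B_ku_k+w_k,\qquad x_0\sim\N(0,\Sini).
\end{equation}
At time $k$, the input $u_k$ has conditional law $\pi_k(\cdot|x_k)$ given the
past. Then $w_k\sim\N(0,W_k)$ is drawn independently of everything before it.

\begin{prob}[\cite{EK}]\label{prob:MI}
Minimize
\[
J(\pi,\rho):=\sum_k\E\Big[\tfrac12\|u_k\|^2
+\KL[\pi_k(\cdot|x_k)\|\rho_k]\Big]
\]
over all policies $\pi$ and priors $\rho\in\mathcal{R}$, subject to
$x_T\sim\N(0,\Sfin)$.
\end{prob}

With zero input, the state covariance is given by $\Gamma_0:=\Sini$ and
$\Gamma_{k+1}:=A_k\Gamma_kA_k^\top+W_k$. The following assumption is in force
throughout the paper.

\begin{assum}\label{as:gamma}
$\Gamma_k\succ0$ for every $k\in\llbracket0,T-1\rrbracket$.
\end{assum}

It holds if all $A_k$ are invertible, as assumed in \cite{EK}. It also holds
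for arbitrary $A_k$ if all $W_k\succ0$.

We now rewrite the objective. Let $\Omega$ be the Euclidean space of
trajectories
\[
\xi=(x_0,u_0,w_0,\ldots,u_{T-1},w_{T-1}).
\]
By \eqref{eq:system}, each $x_k$ is a fixed linear function of $\xi$. Let
$P^\pi$ be the law of $\xi$ under $\pi$. Let $Q^\rho$ be its law under the
open-loop policy $u_k\sim\rho_k$, so that under $Q^\rho$ the blocks of $\xi$
are independent centered Gaussians. For any law $P$ on $\Omega$, put
\[
F(P,\rho):=\KL[P\|Q^\rho]+\tfrac12\sum_k\E_P[\|u_k\|^2].
\]
The laws $P^\pi$ and $Q^\rho$ differ only in the kernels that generate the
inputs. Thus (D2) gives
\begin{equation}\label{eq:JF}
J(\pi,\rho)=F(P^\pi,\rho).
\end{equation}

Next, we relax the constraints. For a law $P$ with finite second moments,
write
\[
X_k:=\E_P[x_kx_k^\top],\quad Y_k:=\E_P[u_kx_k^\top],\quad
U_k:=\E_P[u_ku_k^\top],\quad
Z_k:=\begin{bmatrix}X_k&Y_k^\top\\Y_k&U_k\end{bmatrix},
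\]
and define $X_T$ in the same way. Let $\mathcal{M}$ be the set of such laws
that satisfy
\begin{equation}\label{eq:moments}
X_0=\Sini,\qquad X_{k+1}=[A_k\ B_k]\,Z_k\,[A_k\ B_k]^\top+W_k,
\end{equation}
and $X_T=\Sfin$. These conditions are affine in $P$, so $\mathcal{M}$ is
convex. Every policy with finite input energy satisfies \eqref{eq:moments},
because $w_k$ is centered and independent of $(x_k,u_k)$. Hence
$P^\pi\in\mathcal{M}$ whenever $(\pi,\rho)$ is admissible.

\section{Alternating Optimization for the Density Control Problem}
\label{sec:alt}

Let $\mathcal{G}$ be the class of linear Gaussian policies
$\pi_k(\cdot|x)=\N(K_kx,V_k)$ with $K_k\in\mathbb{R}^{m\times n}$ and
$V_k\succeq0$. Through the parameters $\{K_k,V_k,R_k\}$, we regard
$\mathcal{G}\times\mathcal{R}$ as a closed subset of a Euclidean space. As in
\cite{EK}, cluster points are taken in these parameters. We first prove
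compactness of the sublevel sets. We then derive the two updates and analyze
the algorithm.

\subsection{Compactness of Sublevel Sets}

For $P\in\mathcal{M}$ with $X_k\succ0$, linear regression of $u_k$ on $x_k$
gives the matrices
\begin{equation}\label{eq:regression}
K_k:=Y_kX_k^{-1},\qquad
V_k:=\E_P[(u_k-K_kx_k)(u_k-K_kx_k)^\top]=U_k-K_kX_kK_k^\top.
\end{equation}
If $P=P^\pi$ with $\pi\in\mathcal{G}$, these are the parameters of $\pi$. The
main estimate compares the size of the residual $u_k-K_kx_k$ under $P$ with its
size under $Q^\rho$.

\begin{lem}\label{lem:bound}
Let $P\in\mathcal{M}$ and $\rho\in\mathcal{R}$ satisfy
$F(P,\rho)\le c<\infty$. Then, for every $k$, we have $X_k\succ0$, and the
matrices \eqref{eq:regression} satisfy
\begin{equation}\label{eq:main}
R_k+K_k\Gamma_kK_k^\top\preceq e^{2c+1}V_k,\qquad V_k\preceq2cI.
\end{equation}
Moreover, $\im(K_k)\subset\im(V_k)=\im(R_k)$.
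\end{lem}

\begin{proof}
We claim that every linear function $\ell:\Omega\to\mathbb{R}$ satisfies
\begin{equation}\label{eq:variance}
\E_{Q^\rho}[\ell^2]\le e^{2c+1}\,\E_P[\ell^2].
\end{equation}
Let $t:=\E_{Q^\rho}[\ell^2]$, which we may assume to be positive, and let
$\lambda:=e^{2c+1}/t$. Under $Q^\rho$ we have $\ell\sim\N(0,t)$, so
$\E_{Q^\rho}[e^{-\lambda\ell^2/2}]=(1+\lambda t)^{-1/2}$. Now (D3) with
$f=-\lambda\ell^2/2$ yields
\[
\lambda\,\E_P[\ell^2]\ge\log(1+\lambda t)-2c\ge1,
\]
which is \eqref{eq:variance}.

Under $Q^\rho$, the state $x_k$ is the uncontrolled state plus an independent
linear function of the earlier inputs. Its covariance is therefore at least
$\Gamma_k$, and it is independent of $u_k$. Taking $\ell=a^\top x_k$ in
\eqref{eq:variance}, for all vectors $a$, gives
$e^{2c+1}X_k\succeq\Gamma_k\succ0$. Taking $\ell=a^\top(u_k-K_kx_k)$ gives
the first inequality in \eqref{eq:main}. The second holds because
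$V_k\preceq U_k$ and $\Tr U_k\le2c$.

Since $\Gamma_k\succ0$, the first inequality shows that $\im(V_k)$ contains
$\im(R_k)$ and $\im(K_k)$. Finally, $P\ll Q^\rho$ forces $u_k\in\im(R_k)$
$P$-a.s., so $\im(V_k)\subset\im(U_k)\subset\im(R_k)$.
\end{proof}

\begin{prop}\label{prop:compact}
The objective $J$ is lower semicontinuous on $\mathcal{G}\times\mathcal{R}$.
For every $c<\infty$, the set
\[
\mathcal{S}_c:=\{(\pi,\rho)\in\mathcal{G}\times\mathcal{R}\mid
\pi\text{ is feasible},\ J(\pi,\rho)\le c\}
\]
is compact.
\end{prop}

\begin{proof}
The laws $P^\pi$ and $Q^\rho$ are centered Gaussians whose covariances are
polynomials in the parameters. These laws and their second moments thus depend
continuously on $(\pi,\rho)$. By \eqref{eq:JF} and (D1), $J$ is lower
semicontinuous. On $\mathcal{G}$, feasibility is the closed condition
$X_T=\Sfin$. Hence $\mathcal{S}_c$ is closed. It is bounded by
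\eqref{eq:main} and $\Gamma_k\succ0$.
\end{proof}

\begin{rem}
The closest estimates to \eqref{eq:main} are in the proof of
\cite[Theorem 1]{EK}, where $V_k$ is compared with $R_k$ and it is shown that
$K_kX_kK_k^\top\preceq2cR_k$. That inequality bounds $K_k$ only after the
policy-dependent matrix $X_k$ is known to stay away from singularity, which is
why an induction on time is needed there. In \eqref{eq:main}, the fixed matrix
$\Gamma_k$ takes the place of $X_k$.
\end{rem}

\subsection{Policy Update for a Fixed Prior}

A second use of (D3) shows that regression does not increase the objective.

\begin{lem}\label{lem:gauss}
Let $P\in\mathcal{M}$ and $\rho\in\mathcal{R}$ satisfy $F(P,\rho)<\infty$.
Then the policy $\pi\in\mathcal{G}$ with parameters \eqref{eq:regression} is
feasible, and $J(\pi,\rho)\le F(P,\rho)$.
\end{lem}

\begin{proof}
If $P^\pi$ and $P$ have the same $X_k$, then they have the same $Z_k$ by
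\eqref{eq:regression}, and hence the same $X_{k+1}$ by \eqref{eq:moments}.
Since both start from $\Sini$, they share every $Z_k$ and also $X_T$. So $\pi$
is feasible and has the same input energy as $P$.

By Lemma \ref{lem:bound}, $\pi_k(\cdot|x)$ and $\rho_k$ are nondegenerate
Gaussians on the same subspace $\im(R_k)$. Therefore $dP^\pi/dQ^\rho=e^f$,
where
\[
f=\mathrm{const}+\tfrac12\sum_k\Big(\|u_k\|^2_{R_k^\dagger}
-\|u_k-K_kx_k\|^2_{V_k^\dagger}\Big).
\]
The mean of $f$ depends only on the matrices $Z_k$, and $\E_{Q^\rho}[e^f]=1$.
Thus (D3) gives
\[
\KL[P^\pi\|Q^\rho]=\E_{P^\pi}[f]=\E_P[f]\le\KL[P\|Q^\rho].\qedhere
\]
\end{proof}

\begin{prop}\label{prop:policy}
Let $\rho\in\mathcal{R}$ be a prior for which some policy is admissible. Then
$F(\cdot,\rho)$ has a unique minimizer on $\mathcal{M}$, and it equals
$P^{\pi^\rho}$ for a unique $\pi^\rho\in\mathcal{G}$. In particular,
$\pi^\rho$ minimizes $J(\cdot,\rho)$ over all feasible policies.
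\end{prop}

\begin{proof}
By Lemma \ref{lem:gauss}, the infimum of $F(\cdot,\rho)$ over $\mathcal{M}$
equals the infimum of $J(\cdot,\rho)$ over feasible policies in $\mathcal{G}$.
It is finite by hypothesis, and it is attained at some
$\pi^\rho\in\mathcal{G}$ by Proposition \ref{prop:compact}. The minimizing law
is unique because $\mathcal{M}$ is convex and $F(\cdot,\rho)$ is strictly
convex where finite, by (D1). This law determines $\pi^\rho$ through
\eqref{eq:regression}.
\end{proof}

\subsection{Prior Update for a Fixed Policy}

For $\pi\in\mathcal{G}$, let $\rho^\pi_k:=\N(0,K_kX_kK_k^\top+V_k)$ be the law
of $u_k$ under $\pi$. The map $\pi\mapsto\rho^\pi$ is polynomial in the
parameters, hence continuous. The optimality of $\rho^\pi$ is known
\cite[Proposition 2]{EK25b}. It follows from a classical identity, which we
prove for completeness.

\begin{prop}\label{prop:prior}
For all $\pi\in\mathcal{G}$ and $\rho\in\mathcal{R}$,
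\begin{equation}\label{eq:prior}
J(\pi,\rho)=J(\pi,\rho^\pi)+\sum_k\KL[\rho_k^\pi\|\rho_k].
\end{equation}
Thus $\rho^\pi$ minimizes $J(\pi,\cdot)$ on $\mathcal{R}$, and it is the only
minimizer when the minimum is finite.
\end{prop}

\begin{proof}
Let $p$ be the law of $(x_k,u_k)$ under $\pi$, and $p_x$ the law of $x_k$.
Expand $\KL[p\|p_x\otimes\rho_k]$ by (D2), conditioning once on $x_k$ and once
on $u_k$. This gives
\[
\E\big[\KL[\pi_k(\cdot|x_k)\|\rho_k]\big]
=\KL[\rho_k^\pi\|\rho_k]+\E\big[\KL[p(\cdot|u_k)\|p_x]\big].
\]
On the right, the first term vanishes at $\rho=\rho^\pi$, and the second does
not depend on $\rho$. Summing over $k$ and adding the input energy proves
\eqref{eq:prior}.
\end{proof}

\subsection{Algorithm and Convergence Analysis}

\begin{alg}[\cite{EK}]\label{alg:MI}
Choose $\rho^{(0)}\in\mathcal{R}$. For $i=0,1,\ldots$, perform the two steps
below.
\begin{description}
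\item[P-step:] $\pi^{(i)}:=\pi^{\rho^{(i)}}$.
\item[R-step:] $\rho^{(i+1)}:=\rho^{\pi^{(i)}}$.
\end{description}
\end{alg}

In \cite{EK}, the initial prior lies in $\mathcal{R}_+$, and the optimal policy
in the P-step is computed from a log-determinant program. By the uniqueness in
Proposition \ref{prop:policy}, the iterates are the same as here. The next two
theorems therefore contain \cite[Theorems 1 and 2]{EK}.

\begin{thm}\label{thm:cluster}
Under Assumption \ref{as:gamma}, let some policy be admissible for
$\rho^{(0)}$. Then Algorithm \ref{alg:MI} is well defined, and the sequence
$(\pi^{(i)},\rho^{(i)})$ has a cluster point. Every cluster point
$(\pi^\circ,\rho^\circ)$ is admissible for Problem \ref{prob:MI} and satisfies
$\im(K_k^\circ)\subset\im(V_k^\circ)=\im(R_k^\circ)$.
\end{thm}

\begin{proof}
If some policy is admissible for $\rho^{(i)}$, then $\pi^{(i)}$ exists by
Proposition \ref{prop:policy}, and it is admissible for $\rho^{(i+1)}$ by
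\eqref{eq:prior}. So all iterates exist. The values
$J_i:=J(\pi^{(i)},\rho^{(i)})$ satisfy
\begin{equation}\label{eq:descent}
0\le J_{i+1}\le J(\pi^{(i)},\rho^{(i+1)})
=J_i-\sum_k\KL[\rho_k^{(i+1)}\|\rho_k^{(i)}].
\end{equation}
The iterates thus stay in $\mathcal{S}_{J_0}$, which consists of admissible
pairs and is compact by Proposition \ref{prop:compact}. The statement about
images is part of Lemma \ref{lem:bound}.
\end{proof}

\begin{thm}\label{thm:optimal}
In the setting of Theorem \ref{thm:cluster}, every cluster point
$(\pi^\circ,\rho^\circ)$ satisfies
\[
\rho^\circ\in\arg\min_{\rho\in\mathcal{R}}J(\pi^\circ,\rho).
\]
If $\rho^\circ\in\mathcal{R}_+$, then also
\begin{equation}\label{eq:optM}
J(\pi^\circ,\rho^\circ)\le F(P,\rho^\circ)\quad\text{for all }P\in\mathcal{M},
\end{equation}
and hence $\pi^\circ$ minimizes $J(\cdot,\rho^\circ)$ over all feasible
policies.
\end{thm}

\begin{proof}
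Let $(\pi^{(i_j)},\rho^{(i_j)})\to(\pi^\circ,\rho^\circ)$. By continuity,
$\rho^{(i_j+1)}\to\rho^{\pi^\circ}$. By \eqref{eq:descent}, the divergences
$\KL[\rho_k^{(i+1)}\|\rho_k^{(i)}]$ are summable in $i$. Hence (D1) gives
\[
\KL[\rho_k^{\pi^\circ}\|\rho_k^\circ]
\le\liminf_j\KL[\rho_k^{(i_j+1)}\|\rho_k^{(i_j)}]=0.
\]
Thus $\rho^\circ=\rho^{\pi^\circ}$, which is optimal by Proposition
\ref{prop:prior}.

Now let $\rho^\circ\in\mathcal{R}_+$, and take $P\in\mathcal{M}$ with
$F(P,\rho^\circ)<\infty$. For $\rho\in\mathcal{R}_+$, the laws $Q^\rho$ and
$Q^{\rho^\circ}$ are equivalent, with
$dQ^{\rho^\circ}/dQ^\rho=\prod_k(d\rho_k^\circ/d\rho_k)(u_k)$. Consequently,
with $U_k$ computed under $P$,
\[
F(P,\rho)=F(P,\rho^\circ)+\tfrac12\sum_k\Big(
\Tr\big[(R_k^{-1}-(R_k^\circ)^{-1})U_k\big]
+\log\frac{|R_k|}{|R_k^\circ|}\Big).
\]
Since $\rho^{(i_j)}\in\mathcal{R}_+$ for large $j$, it follows that
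$F(P,\rho^{(i_j)})\to F(P,\rho^\circ)$. Lower semicontinuity of $J$ and
Proposition \ref{prop:policy} now give
\[
J(\pi^\circ,\rho^\circ)\le\liminf_jJ(\pi^{(i_j)},\rho^{(i_j)})
\le\lim_jF(P,\rho^{(i_j)})=F(P,\rho^\circ).
\]
For the last assertion, take $P=P^\pi$ with $\pi$ admissible for $\rho^\circ$.
\end{proof}

\begin{rem}
If Problem \ref{prob:MI} has an admissible pair, then it has an optimal one.
Indeed, Lemma \ref{lem:gauss} restricts the minimization to a nonempty set
$\mathcal{S}_c$, and Proposition \ref{prop:compact} applies. For the problem
without a terminal constraint, existence was proved in
\cite[Proposition 3]{EK25b} using Riccati equations.
\end{rem}

\section{Formulation of the Schr\"odinger Bridge Problem}\label{sec:sbform}

For the bridge problem we add the following assumption, as in
\cite[Theorem 3]{EK}.

\begin{assum}\label{as:SB}
For every $k$, $W_k=0$ and $B_k$ has full column rank.
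\end{assum}

Let $\mathbb{P}^\pi$ and $\mathbb{Q}^\rho$ be the laws of the state sequence
$(x_0,\ldots,x_T)$ under $P^\pi$ and $Q^\rho$. Thus the \emph{reference
process} $\mathbb{Q}^\rho$ is the linear system driven through $B_k$ by
independent noises with laws $\rho_k$. Let $\Pi$ be the set of all laws on
$(\mathbb{R}^n)^{T+1}$, Markov or not, under which $x_0\sim\N(0,\Sini)$ and
$x_T\sim\N(0,\Sfin)$.

\begin{prob}[\cite{EK}]\label{prob:SB}
Minimize
\[
\hat J(\mathbb{P},\mathbb{Q}^\rho):=\KL[\mathbb{P}\|\mathbb{Q}^\rho]
+\tfrac12\sum_k\E_{\mathbb{P}}\big[\|B_k^\dagger(x_{k+1}-A_kx_k)\|^2\big]
\]
over $\mathbb{P}\in\Pi$ and reference processes $\mathbb{Q}^\rho$ with
$\rho\in\mathcal{R}$.
\end{prob}

\section{Alternating Optimization for the Schr\"odinger Bridge Problem}
\label{sec:sbalt}

As observed in \cite{EK}, Assumption \ref{as:SB} lets one read the inputs off
the states. We apply this change of variables to whole trajectories rather
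than to transition kernels.

\begin{prop}\label{prop:SB}
Under Assumption \ref{as:SB}, the law $\mathbb{Q}^\rho$ determines $\rho$, and
$\hat J(\mathbb{P}^\pi,\mathbb{Q}^\rho)=J(\pi,\rho)$ for every policy $\pi$
and prior $\rho$. Moreover, if $\mathbb{P}\in\Pi$ and
$\hat J(\mathbb{P},\mathbb{Q}^\rho)<\infty$, then $\mathbb{P}$ is the law of
the state sequence under some $P\in\mathcal{M}$ with
$F(P,\rho)=\hat J(\mathbb{P},\mathbb{Q}^\rho)$.
\end{prop}

\begin{proof}
The laws $P^\pi$ and $Q^\rho$ are concentrated on the subspace
$\Omega_0\subset\Omega$ on which all $w_k=0$. On this subspace,
$u_k=B_k^\dagger(x_{k+1}-A_kx_k)$. Hence $\xi\mapsto(x_0,\ldots,x_T)$ is a
linear isomorphism from $\Omega_0$ onto a subspace $L$ of
$(\mathbb{R}^n)^{T+1}$. It preserves KL divergences, and it turns the input
energy into the second term of $\hat J$. This proves the first two claims.

If $\hat J(\mathbb{P},\mathbb{Q}^\rho)<\infty$, then
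$\mathbb{P}\ll\mathbb{Q}^\rho$, so $\mathbb{P}$ is concentrated on $L$. It is
therefore the image of a law $P$ on $\Omega_0$ with
$F(P,\rho)=\hat J(\mathbb{P},\mathbb{Q}^\rho)$. This law has finite second
moments, because its input energy is finite and $x_0\sim\N(0,\Sini)$. The
relation $x_{k+1}=A_kx_k+B_ku_k$ on $\Omega_0$ and the marginal conditions in
$\Pi$ give $P\in\mathcal{M}$.
\end{proof}

\begin{alg}[\cite{EK}]\label{alg:SB}
Run Algorithm \ref{alg:MI}, and output
$\mathbb{P}^{(i)}:=\mathbb{P}^{\pi^{(i)}}$ and
$\mathbb{Q}^{(i)}:=\mathbb{Q}^{\rho^{(i)}}$.
\end{alg}

By Propositions \ref{prop:policy}--\ref{prop:SB}, $\mathbb{P}^{(i)}$ is the
unique minimizer of $\hat J(\cdot,\mathbb{Q}^{(i)})$ on $\Pi$, and
$\mathbb{Q}^{(i+1)}$ is the unique optimal reference process for
$\mathbb{P}^{(i)}$. So Algorithm \ref{alg:SB} is exact alternating
minimization for Problem \ref{prob:SB}. The following theorem contains
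\cite[Theorem 3]{EK}.

\begin{thm}\label{thm:SB}
In the setting of Theorem \ref{thm:cluster}, let Assumption \ref{as:SB} hold.
Then the sequence $(\mathbb{P}^{(i)},\mathbb{Q}^{(i)})$ has a cluster point.
Every cluster point $(\mathbb{P}^\circ,\mathbb{Q}^\circ)$ is admissible for
Problem \ref{prob:SB}, and $\mathbb{Q}^\circ$ minimizes
$\hat J(\mathbb{P}^\circ,\cdot)$ over
$\{\mathbb{Q}^\rho\mid\rho\in\mathcal{R}\}$. If the prior of
$\mathbb{Q}^\circ$ lies in $\mathcal{R}_+$, then $\mathbb{P}^\circ$ minimizes
$\hat J(\cdot,\mathbb{Q}^\circ)$ over $\Pi$.
\end{thm}

\begin{proof}
The map $(\pi,\rho)\mapsto(\mathbb{P}^\pi,\mathbb{Q}^\rho)$ is continuous on
the compact set $\mathcal{S}_{J_0}$. Hence the cluster points of Algorithm
\ref{alg:SB} are exactly the images of those of Algorithm \ref{alg:MI}. Since
$\hat J(\mathbb{P}^\pi,\mathbb{Q}^\rho)=J(\pi,\rho)$, existence,
admissibility, and the optimality of $\mathbb{Q}^\circ$ follow from Theorems
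\ref{thm:cluster} and \ref{thm:optimal}. The optimality of $\mathbb{P}^\circ$
follows from \eqref{eq:optM} and the last claim of Proposition \ref{prop:SB}.
\end{proof}

\section{Conclusion}\label{sec:concl}

We gave a short proof of the convergence theorems of \cite{EK} for MI optimal
density control and for Schr\"odinger bridges with reference refinement. It
rests on the Donsker--Varadhan inequality with two quadratic test functions.
The first bounds all parameters on a sublevel set, and the second reduces
arbitrary trajectory laws to linear Gaussian policies. As in \cite{EK}, the
conclusions concern cluster points, and optimality in the policy requires a
nondegenerate limiting prior. We have not addressed whether the whole sequence
converges or whether this requirement can be removed.

\begin{thebibliography}{10}

\bibitem{CGP}
Y.~Chen, T.~T. Georgiou, and M.~Pavon.
Optimal steering of a linear stochastic system to a final probability
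distribution, Part I.
\emph{IEEE Transactions on Automatic Control}, 61(5):1158--1169, 2016.

\bibitem{CT}
I.~Csisz\'ar and G.~Tusn\'ady.
Information geometry and alternating minimization procedures.
\emph{Statistics \& Decisions}, Supplement Issue 1:205--237, 1984.

\bibitem{DE}
P.~Dupuis and R.~S. Ellis.
\emph{A Weak Convergence Approach to the Theory of Large Deviations}.
Wiley, 1997.

\bibitem{EK25a}
S.~Enami and K.~Kashima.
Mutual information optimal control of discrete-time linear systems.
arXiv:2507.04712, 2025.

\bibitem{EK25b}
S.~Enami and K.~Kashima.
On policy stochasticity in mutual information optimal control of linear
systems. arXiv:2507.21543, 2025.

\bibitem{EK}
S.~Enami and K.~Kashima.
Mutual information optimal density control of linear systems and generalized
Schr\"odinger bridges with reference refinement. arXiv:2605.09349, 2026.

\bibitem{GB}
A.~Gunawardana and W.~Byrne.
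Convergence theorems for generalized alternating minimization procedures.
\emph{Journal of Machine Learning Research}, 6:2049--2073, 2005.

\bibitem{IK}
K.~Ito and K.~Kashima.
Maximum entropy optimal density control of discrete-time linear systems and
Schr\"odinger bridges. arXiv:2204.05263, 2022.

\bibitem{SBB}
Y.~Shen, R.~Berlinghieri, and T.~Broderick.
Multi-marginal Schr\"odinger bridges with iterative reference refinement.
In \emph{International Conference on Artificial Intelligence and Statistics},
2025. arXiv:2408.06277.

\bibitem{TEM}
T.~Tanaka, P.~Mohajerin Esfahani, and S.~K. Mitter.
LQG control with minimum directed information: Semidefinite programming
approach. \emph{IEEE Transactions on Automatic Control}, 63(1):37--52, 2018.
arXiv:1510.04214.

\end{thebibliography}

\end{document}
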